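\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cl}{\mathcal{L}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\inst}{(G,\cl,b,c)}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\parent}{par}
\DeclareMathOperator{\children}{ch}
\newcommand{\runningtitle}[1]{\medskip\noindent\textbf{\boldmath #1:}}

\title{Hierarchical $b$-Matching via 2-Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical $b$-matching of a graph $G=(V,E)$ is a multiset of edges that respects a capacity on every edge, and a bound on the total degree of every set in a given laminar family of vertex sets.
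Emek, Kutten, Shalom and Zaks showed that a largest one can be found in time $\bigoh(|V|\cdot|E|)$, where the family is given as a tree and arithmetic has unit cost.
We give a short proof of their theorem.
Its main step is that a solution can be enlarged exactly when a certain multigraph of linear size has a 2-factor.
This follows in a few lines from Petersen's theorem on regular graphs.
The only algorithms we quote are the two that the original proof also uses: one for maximum flow, and one for finding an augmenting path of an ordinary matching.
\end{abstract}

\section{Introduction}\label{sec:intro}
A matching is a set of pairwise disjoint edges of a graph.
Berge \cite{Berge} characterized the largest matchings by the absence of augmenting paths, and Edmonds \cite{Edmonds} showed how to find such paths in polynomial time.
In a $b$-matching, edges may be repeated and a vertex $v$ may be covered up to $b_v$ times.
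Since the bounds can be large, one cannot afford to build a $b$-matching edge by edge.
Anstee \cite{Anstee} avoids this by rounding a network flow to a solution that is only a few augmentations away from the optimum.

Emek, Kutten, Shalom and Zaks \cite{EKSZ} introduced the hierarchical version, in which nested groups of vertices have degree budgets of their own, as the teams and divisions of an organization do.
Their main result \cite[Theorem 10]{EKSZ} is an $\bigoh(nm)$ algorithm for graphs with $n$ vertices and $m$ edges.
It follows Anstee's plan, and most of its proof concerns the augmentation step.
The instance is expanded into a graph of pseudo-polynomial size, solutions are translated to matchings and back, and the graph is pruned to linear size.
An augmenting path is then contracted, shortened and split, to show that one survives the pruning.

There are also routes through more general theories.
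Kaparis, Letchford and Mourtos \cite{KLM} relate the closely connected laminar matroid parity problem to perfect $b$-matching.
Madarasi \cite{Madarasi} writes the hierarchical problem as a bidirected integer program.
The general algorithm for such programs then solves even the weighted case in strongly polynomial time, though the bound $\bigoh(nm)$ is not obtained there.
That bound can be derived from the work of Goldberg and Karzanov \cite[Section 5]{GK}, because the flow network of \cite{EKSZ} is skew-symmetric.
The proof then lies in their decomposition and rounding of symmetric flows, and in the theory of regular augmenting paths.

In this work we prove the theorem directly.
We view the difference between a solution and a better one as a multigraph, and pad it until it is regular of even degree.
By Petersen's theorem it splits into 2-factors, and one of these improves the solution by a single edge.
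A 2-factor never contains three parallel edges, so it already lies in a graph of linear size.
Thus no path has to be shortened or split, and no matching has to be pruned.
The rounding is shorter too: one pass along trails replaces the separate treatment of even cycles, odd cycles and forests in \cite{EKSZ}.

Several ingredients are borrowed.
The overall plan is Anstee's, and the flow network is that of \cite{EKSZ}.
Both \cite{EKSZ} and \cite{GK} truncate residual capacities at two, and \cite{Madarasi} also uses a variable and an equation for every set.
The reduction from 2-factors to matchings is Tutte's \cite{Tutte}.
Padding to a regular graph and alternating along trails are standard devices.
Our contribution is the 2-factor criterion and its proof from Petersen's theorem, which we have not seen elsewhere.

Section \ref{sec:prelim} contains the notation and the three results that we quote.
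The augmentation step is in Section \ref{sec:pseudo}, and the rounding and the main theorem are in Section \ref{sec:poly}.
Section \ref{sec:summary} has closing remarks.

\section{Preliminaries}\label{sec:prelim}
\runningtitle{Sets}
A family $\cl$ of distinct non-empty subsets of $V$ is \emph{laminar} if any two of its members are disjoint or nested.
As in \cite{EKSZ}, $\cl$ contains $V$ and all the singletons.
Under inclusion it forms a tree whose root is $V$ and whose leaves are the singletons.
We write $\parent(L)$ for the parent of $L$ and $\children(L)$ for the set of its children, and we identify $v$ with $\{v\}$.
Every non-leaf is partitioned by its two or more children, so $|\cl|<2|V|$.

\runningtitle{Graphs}
Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and $m\ge1$ edges, and $\delta(v)$ is the set of its edges at $v$.
A \emph{trail} is a walk that repeats no edge.
Auxiliary multigraphs may have parallel edges and loops.
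We write $\deg_F(p)$ for the degree of a vertex $p$ in a collection $F$ of edges, a loop counting twice.
A \emph{2-factor} is a set of edges in which every vertex has degree two.

\begin{fact}[Petersen \cite{Petersen}]\label{fact:petersen}
The edges of a $2q$-regular multigraph can be partitioned into $q$ 2-factors.
\end{fact}

We recall the proof.
Orient the edges along Euler tours of the components, and split every vertex into a copy for its outgoing edges and a copy for its incoming ones.
The result is bipartite and $q$-regular, so by Hall's theorem it decomposes into $q$ perfect matchings.
These are the 2-factors.

We use the same two subroutines as \cite{EKSZ}.
All running times count an arithmetic operation as one step.

\begin{fact}[Edmonds \cite{Edmonds}; Gabow and Tarjan \cite{GT}]\label{fact:augment}
Given a matching of a graph, one can find a matching with one more edge, or determine that there is none, in time linear in the size of the graph.
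\end{fact}

\begin{fact}[Orlin \cite{Orlin}; King, Rao and Tarjan \cite{KRT}]\label{fact:flow}
In a network with $N$ nodes, $A$ arcs and integer capacities, an integral maximum flow can be found in time $\bigoh(NA)$.
\end{fact}

\runningtitle{Hierarchical $b$-Matching}
For $x\in\mathbb{R}^E$ and $L\subseteq V$ put
\[
x(E)=\sum_{e\in E}x_e
\qquad\text{and}\qquad
d_x(L)=\sum_{v\in L}\sum_{e\in\delta(v)}x_e .
\]
Note that $d_x$ is linear in $x$ and that $d_x(V)=2x(E)$.
Given positive integers $c_e$ and $b_L$, the vector $x$ is \emph{feasible} if $0\le x_e\le c_e$ for all $e\in E$ and $d_x(L)\le b_L$ for all $L\in\cl$.
An \emph{H-matching} is an integral feasible vector $x$, and its \emph{cardinality} is $x(E)$.
The largest cardinality is denoted by $\opt$.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\textsc{Max H-matching}\\
\textbf{Input:} A graph $G=(V,E)$, a laminar family $\cl$ over $V$ given by its tree, and positive integers $b_L$ ($L\in\cl$) and $c_e$ ($e\in E$).\\
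\textbf{Output:} An H-matching of cardinality $\opt$.
\end{minipage}}
\end{center}

We may assume that $G$ has no isolated vertices.
Indeed, one linear-time pass over the tree deletes them, drops the sets that become empty, and merges the sets that become equal, keeping their smallest bound.
Hence $2\le n\le 2m$ and $|\cl|=\bigoh(m)$.

\section{Hierarchical $b$-Matching}\label{sec:hierarchical}
The algorithm has two parts.
The first enlarges any H-matching that is not maximum, in time $\bigoh(m)$.
The second provides a starting point from which at most $n$ such steps are needed.

\subsection{A pseudo-polynomial algorithm}\label{sec:pseudo}
The degree of a set $L$ is the sum of the degrees of its children or, for a leaf, of the multiplicities of its edges.
We represent this equation by two vertices $L^+$ and $L^-$.
Every multiplicity and every degree occurs in at most two equations, so a unit change in it can be represented by an edge.

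\begin{definition}\label{def:R}
Let $x$ be an H-matching.
The \emph{exchange graph} $R_x$ is a multigraph with a vertex $r$ and two vertices $L^+,L^-$ for every $L\in\cl$.
It has $\min\{2,\text{limit}\}$ parallel edges of each of the following types.
\begin{center}
\begin{tabular}{llll}
\toprule
type & for & endpoints & limit\\
\midrule
raise $e$ & $e=uv\in E$ & $u^+,\ v^+$ & $c_e-x_e$\\
lower $e$ & $e=uv\in E$ & $u^-,\ v^-$ & $x_e$\\
raise $L$ & $L\in\cl\setminus\{V\}$ & $L^-,\ \parent(L)^+$ & $b_L-d_x(L)$\\
lower $L$ & $L\in\cl\setminus\{V\}$ & $L^+,\ \parent(L)^-$ & $d_x(L)$\\
raise $V$ & & $V^-,\ r$ & $b_V-d_x(V)$\\
idle $L$ & $L\in\cl$ & $L^+,\ L^-$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

Let $F$ be any multiset of edges of these types.
Let $z_e$ be the number of its edges that raise $e$ minus the number that lower $e$, and define $y_L$ for $L\in\cl$ in the same way.
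The table gives
\[
\deg_F(L^+)-\deg_F(L^-)=
\begin{cases}
\bigl(\sum_{e\in\delta(v)}z_e\bigr)-y_L & \text{if } L=\{v\},\\[3pt]
\bigl(\sum_{K\in\children(L)}y_K\bigr)-y_L & \text{otherwise.}
\end{cases}
\]
Call $F$ \emph{balanced} if $\deg_F(L^+)=\deg_F(L^-)$ for every $L\in\cl$.
By induction from the leaves,
\begin{equation}\label{eq:balanced}
F\text{ is balanced}
\quad\Longleftrightarrow\quad
y_L=d_z(L)\text{ for every }L\in\cl .
\end{equation}
In particular, a balanced $F$ has $\deg_F(r)=y_V=2z(E)$.

\begin{lemma}\label{lem:factor}
Let $x$ be an H-matching of $\inst$.
\begin{enumerate}[i)]
\item If $F$ is a 2-factor of $R_x$, with $z$ as above, then $x+z$ is an H-matching of cardinality $x(E)+1$.
\item If $x(E)<\opt$, then $R_x$ has a 2-factor.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{i)}
A 2-factor is balanced and has degree two at $r$, so $z(E)=1$.
The limits and \eqref{eq:balanced} give $-x_e\le z_e\le c_e-x_e$ and $d_z(L)=y_L\le b_L-d_x(L)$.
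Hence $x+z$ is feasible.

\textit{ii)}
Let $x+z$ be a maximum H-matching, and put $k=z(E)\ge1$.
Form a multiset $D$ by taking $|z_e|$ edges for every $e\in E$ and $|d_z(L)|$ edges for every $L\in\cl$, raising or lowering according to the sign of $z_e$ or $d_z(L)$.
(The set $V$ is raised, as $d_z(V)=2k$.)
Since $x+z$ is feasible, $D$ respects all the limits.
By \eqref{eq:balanced} it is balanced, and $\deg_D(r)=2k$.

Choose an integer $q$ such that no degree in $D$ exceeds $2q$.
Add $2q-\deg_D(L^+)$ idle edges for every $L\in\cl$, and add $q-k$ loops at $r$.
The resulting multigraph is $2q$-regular, so by Fact \ref{fact:petersen} it splits into $q$ 2-factors.
There are fewer than $q$ loops, so one of these 2-factors has no loop.
It contains at most two edges of each type, and it respects the limits.
It is therefore a 2-factor of $R_x$.
\end{proof}

The regular multigraph is used only in this proof and is never computed.
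To search $R_x$, we observe that its idle edges are almost a 2-factor: they give degree two to every vertex but $r$.

\begin{lemma}\label{lem:step}
Given an H-matching $x$, one can in time $\bigoh(m)$ either find an H-matching of cardinality $x(E)+1$ or determine that $x(E)=\opt$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:factor} it suffices to find a 2-factor of $R_x$, if there is one.
We use Tutte's reduction \cite{Tutte} (see also \cite[Chapter 30]{Schrijver}).
Replace every vertex of $R_x$ by two copies.
Replace every edge $a=pw$ by two adjacent vertices $a_p$ and $a_w$, and join $a_p$ to both copies of $p$ and $a_w$ to both copies of $w$.
The resulting graph $R'$ has size $\bigoh(m+|\cl|)=\bigoh(m)$.
It can be built in that time, since the values $d_x(L)$ can be summed up the tree.

Given a perfect matching of $R'$, select those edges $a=pw$ for which $a_p$ and $a_w$ are not matched to each other.
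An edge $a$ at $p$ is selected exactly when $a_p$ is matched to one of the two copies of $p$.
Hence the selected edges form a 2-factor.

Conversely, let $F$ be a set of edges of $R_x$ in which all degrees are $0$ or $2$.
Match $a_p$ to $a_w$ for every $a=pw\notin F$.
For every $p$ of degree two, match its two copies to the two vertices $a_p$ with $a\in F$.
Only the copies of the vertices of degree zero remain unmatched.
Thus a 2-factor yields a perfect matching of $R'$, and the idle edges yield a matching that misses only the two copies of $r$.
One application of Fact \ref{fact:augment} to the latter finds a perfect matching of $R'$ or shows that none exists.
\end{proof}

Starting from $x=0$, Lemma \ref{lem:step} solves \textsc{Max H-matching} in time $\bigoh((\opt+1)\,m)$.

\subsection{Polynomial-time algorithm}\label{sec:poly}
It remains to choose a better starting point.

\begin{lemma}\label{lem:start}
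An H-matching of cardinality at least $\opt-n$ can be found in time $\bigoh(nm)$.
\end{lemma}
\begin{proof}
Take the network of \cite{EKSZ}.
It has a source $s$, a sink $t$, and nodes $L,L'$ for every $L\in\cl$.
Its arcs are $s\to V$ and $V'\to t$ of capacity $b_V$;
$\parent(L)\to L$ and $L'\to\parent(L)'$ of capacity $b_L$ for every $L\ne V$;
and $u\to v'$ and $v\to u'$ of capacity $c_{uv}$ for every $uv\in E$.
Conservation of a flow $f$ means precisely that, for every $L\in\cl$, the arc entering $L$ and the arc leaving $L'$ carry
\begin{equation}\label{eq:flow}
\sum_{u\in L}\ \sum_{uv\in\delta(u)}f(u,v')
\qquad\text{and}\qquad
\sum_{u\in L}\ \sum_{uv\in\delta(u)}f(v,u'),
\end{equation}
respectively.
So if $x^*$ is a maximum H-matching, then $f(u,v')=f(v,u')=x^*_{uv}$ defines a flow of value $2\,\opt$.

Compute an integral maximum flow $f$, in time $\bigoh(nm)$ by Fact \ref{fact:flow}, and put
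\[
h_{uv}=\tfrac12\bigl(f(u,v')+f(v,u')\bigr).
\]
Then $h(E)$ is half the value of $f$, so $h(E)\ge\opt$.
Moreover, $h$ is feasible: $0\le h_e\le c_e$, and $d_h(L)$ is the average of the two sums in \eqref{eq:flow}, each of which is at most $b_L$.

We now round the half-integral vector $h$, in time $\bigoh(m)$.
Partition the edges with $h_e\notin\mathbb{Z}$ into trails, by repeatedly starting with an unused such edge and walking along unused ones for as long as possible.
The vertex at which a trail stops lies on no later trail, so there are at most $n$ trails.
On each trail $e_1,\dots,e_\ell$, add $\frac12$ to $h_{e_i}$ if $i$ is even and $i<\ell$, and subtract $\frac12$ otherwise.

The first and last edges of a trail go down, and of two consecutive edges at most one goes up.
Hence no vertex degree increases.
As the capacities $c_e$ are integers, the result is an H-matching.
At least $\ell/2-1$ of the $\ell$ edges of a trail go up, so each trail decreases the cardinality by at most one.
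\end{proof}

The theorem of Emek, Kutten, Shalom and Zaks follows.

\begin{theorem}\label{thm:main}
\textsc{Max H-matching} can be solved in time $\bigoh(|V|\cdot|E|)$, with unit-cost arithmetic.
\end{theorem}
\begin{proof}
Start with the H-matching of Lemma \ref{lem:start}, and apply Lemma \ref{lem:step} until it reports that the cardinality is $\opt$.
This happens within $n+1$ applications, each taking time $\bigoh(m)$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:summary}
We have shown that an H-matching is maximum exactly when its exchange graph has no 2-factor.
As a result, \textsc{Max H-matching} needs one maximum flow computation and at most $n+1$ searches for an ordinary augmenting path, all in graphs of linear size.

The weighted problem, posed in \cite{EKSZ}, was solved in \cite{Madarasi}, and the argument above does not address it.
For the unweighted problem, our proof leaves open whether the $n+1$ searches can be replaced by polylogarithmically many maximum matching computations in graphs of near-linear size.
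Such a reduction would let faster algorithms for flows and matchings carry over to the hierarchical setting.

\end{document}
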